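# Sharp efficiency and sensitivity bounds for the Stahel-Donoho estimator of smallest outlyingness at the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stahel-Donoho estimator of smallest outlyingness is the mean and covariance matrix of the fraction $1-\alpha$ of the data that is least outlying. We determine how far it can be improved by choosing the univariate estimators inside the outlyingness, among those that are asymptotically linear uniformly over directions. The model is $p$-variate normal, and the sample size tends to infinity first. As $p\to\infty$, the efficiency tends to $1-\alpha$ whenever the univariate asymptotic variance is $o(p^2)$. Worse univariate estimators can do better. If a variance $p^{x}$ is allowed, the best limiting efficiency is an explicit step function of $x$, which jumps only at integers and rises to one. For scale estimators with a monotone influence function, the best shape efficiency is $1-\alpha-p^{-2/3+o(1)}$. For each $p\ge2$ and bounded univariate influence functions we find the infimum of the gross error sensitivity. Above that level, Hampel's optimal efficiency can be approached with breakdown value $\alpha$.

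*Key words:* Covariance estimation, trimming, efficiency bound, gross error sensitivity.

## 1 Introduction

A simple way to protect the sample mean and covariance matrix against outliers is to compute them from $(1-\alpha)n$ observations only. The MCD estimator (Rousseeuw, 1984) selects these observations by minimizing a determinant. Hubert et al. (2005) select those with the smallest outlyingness in the sense of Stahel (1981) and Donoho (1982). The resulting estimator $SD_{so}$ is the first stage of ROBPCA, and it reappears in the depth-based method of Zhang et al. (2023). Debruyne and Hubert (2009) derived its influence function when the outlyingness is built from univariate M-estimators. For one such choice they found $SD_{so}$ to be more efficient and less sensitive than the MCD. They also observed numerically that its Gaussian efficiency approaches $1-\alpha$ as the dimension grows, as if the subset were drawn at random.

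The univariate estimators are free parameters of the method, and in this paper we optimize over them at the normal model. We prove that the limit $1-\alpha$ persists as long as their asymptotic variance is $o(p^2)$. It can be exceeded with a variance of order $p^2$, and further gains occur only at the orders $p^3,p^4,\dots$. In high dimensions, a more efficient subset therefore requires extremely *inefficient* univariate estimators. The M-scales of Debruyne and Hubert cannot produce this effect: for large $p$ their shape efficiency stays below $1-\alpha$ however they are tuned.

Apart from Debruyne and Hubert (2009), the closest work is Zuo (2006), who obtained the influence function and limit law of the mean trimmed at a fixed level of projection depth. Smooth weights were treated by Gervini (2002) and Zuo and Cui (2005). These papers evaluate given univariate estimators and do not optimize over them. Efficiency can also be raised by reweighting (Lopuhaä, 1999) or by a likelihood step (Cuesta-Albertos et al., 2008). Here the final estimator remains the unweighted mean and covariance matrix of a subset of fixed size. The question is in the spirit of the efficiency bound of Hössjer (1992) for S-estimators of regression.

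Section 2 fixes the notation, and Section 3 gives an asymptotic expansion of $SD_{so}$. The efficiency bounds are in Section 4 and the sensitivity bounds in Section 5. All proofs are collected in the appendix.

## 2 Definitions

### 2.1 Location and scatter estimators

Throughout, $p\ge2$ and $0<\alpha\le1/2$, and $\alpha$ is fixed in all limits. Let $F_n$ be the empirical distribution of $X_1,\dots,X_n\in\mathbb R^p$. For $a$ in the unit sphere $\mathbb S$, let $F_n^a$ be that of $a^tX_1,\dots,a^tX_n$. Given affine equivariant univariate estimators $m$ and $s$ of location and scale, the outlyingness is
$$r(x)=\sup_{a\in\mathbb S}\frac{|a^tx-m(F_n^a)|}{s(F_n^a)}.$$
We retain the $N=\lceil(1-\alpha)n\rceil$ observations with smallest $r(X_i)$, with ties broken arbitrarily. Their mean is $T_n$ and their covariance matrix is $V_n$. As in Debruyne and Hubert (2009), scatter is assessed through the shape $S_n=pV_n/\operatorname{tr}V_n$, so no consistency factor is needed.

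### 2.2 The normal model

By equivariance we take the $X_i$ to be independent $\mathcal N_p(0,I)$. Let $f_k$ be the $\chi^2_k$ density, let $q$ be the $(1-\alpha)$ quantile of $\chi^2_p$, and put $G_k=P(\chi^2_k\le q)$. The variable $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The vector $U$ is uniform on $\mathbb S$. The Hermite polynomials are $H_0=1$, $H_1(x)=x$, $H_2(x)=x^2-1$, and so on.

Location and shape are handled together by an index $\ell$, with $\ell=1$ for location and $\ell=2$ for shape. We write
$$d=p+2\ell,\qquad W\sim\chi^2_d,\qquad \kappa=G_{d-2}-G_d=2f_d(q).$$
The central limit theorem and Stirling's formula give, as $p\to\infty$,
$$q=p+z_\alpha\sqrt{2p}+o(\sqrt p),\qquad \kappa\sim\phi(z_\alpha)\sqrt{2/p}. \tag{1}$$

### 2.3 Univariate estimators

Multiplying $s$ by a constant does not change the subset, so we let $s$ equal one at $\Phi$. The pair $(m,s)$ is called *regular* if the following conditions hold.

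(i) There are an odd function $\psi_1$ and an even function $\psi_2$ in $L^2(\Phi)$ with
$$E\psi_\ell(Z)=0,\qquad E[H_\ell(Z)\psi_\ell(Z)]=1, \tag{2}$$
such that the processes $\xi_\ell(a)=n^{-1/2}\sum_i\psi_\ell(a^tX_i)$ are asymptotically equicontinuous on $\mathbb S$.

(ii) Uniformly in $a\in\mathbb S$,
$$\sqrt n\,m(F_n^a)=\xi_1(a)+o_P(1),\qquad \sqrt n\,(s(F_n^a)-1)=\xi_2(a)+o_P(1).$$

Thus $\psi_1$ and $\psi_2$ are the influence functions of $m$ and $s$, and (2) is the normalization imposed by equivariance. Such uniform expansions are the usual assumption in this area. See Zuo and Cui (2005, condition (C2) and Lemma 3.4) for M-estimators and for the median and MAD. The number
$$v_\ell=\ell!\,E\psi_\ell(Z)^2\ge1$$
is the asymptotic variance of $m$ relative to the mean ($\ell=1$), or of $s$ relative to the standard deviation ($\ell=2$).

Our examples use the familiar one-step device (see Rousseeuw and Croux, 1994). Take an odd $\psi_1$ and an even $\psi_2$ that satisfy (2), are infinitely differentiable, and have compactly supported derivatives. For a univariate sample $y_1,\dots,y_n$, let $m_0$ be the median and $s_0=\mathrm{MAD}/\Phi^{-1}(3/4)$. The *one-step pair* is
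$$m=m_0+\frac{s_0}{n}\sum_i\psi_1\Big(\frac{y_i-m_0}{s_0}\Big),\qquad s=s_0\exp\Big\{\frac1n\sum_i\psi_2\Big(\frac{y_i-m_0}{s_0}\Big)\Big\}, \tag{3}$$
with $(m,s)=(m_0,0)$ if $s_0=0$.

**Proposition 1** *The one-step pair is regular, with influence functions $\psi_1$ and $\psi_2$. The resulting $(T_n,V_n)$ does not break down when at most $\min(n-N,\ n/2-p-1)$ points of a sample in general position are replaced.*

The asymptotic breakdown value is therefore $\alpha$, the largest possible for a subset of this size.

## 3 Asymptotic expansion of $SD_{so}$

Put $P_1(u)=u$, $P_2(u)=(pu^2-1)/(p-1)$, $\omega_1=p$ and $\omega_2=p(p+2)$. For a function $f$ with the parity of $\ell$, define
$$(Af)(y)=\omega_\ell\,y^{-\ell/2}\,E\big[P_\ell(U_1)f(\sqrt y\,U_1)\big],\qquad y>0.$$
For $\ell=2$ the operator $A$ annihilates constants.

**Theorem 1** *For a regular pair, at $\mathcal N_p(0,I)$,*
$$T_n=\frac1n\sum_i w_1(\|X_i\|^2)X_i+o_P(n^{-1/2}),$$
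$$S_n-I=\frac1n\sum_i w_2(\|X_i\|^2)\Big(X_iX_i^t-\frac{\|X_i\|^2}{p}I\Big)+o_P(n^{-1/2}),$$
*where*
$$w_\ell(y)=\frac{\mathbf 1(y\le q)+\kappa\,(A\psi_\ell)(y)}{G_{d-2}}. \tag{4}$$

By the influence functions of $T_n$ and $S_n$ we mean the summands in these expansions. Their structure, an indicator plus an integral over the boundary of the trimming region, is that found by Zuo (2006) and Debruyne and Hubert (2009). We derive (4) afresh, because we need it for all regular pairs and because the latter paper assumes asymptotic normality.

The sample mean and sample shape correspond to $w_\ell\equiv1$. The asymptotic relative efficiency and the gross error sensitivity are
$$ARE_\ell=\frac1{E\,w_\ell(W)^2},\qquad \gamma_\ell=\sup_{y>0}y^{\ell/2}|w_\ell(y)|.$$
In the notation of Debruyne and Hubert, $\gamma_T^*=\gamma_1$ and $\gamma_S^*=\gamma_2\sqrt{(1-1/p)/2}$. For the MCD, $w_\ell(y)=\mathbf 1(y\le q)/G_d$ and $ARE_\ell=G_d$ (Croux and Haesbroeck, 1999).

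## 4 Bounds on the asymptotic relative efficiency

For $L>1$, let $e_\ell(p,L)$ be the supremum of $ARE_\ell$ in dimension $p$ over all regular pairs with $v_\ell\le L$. Let $Q_0=1,Q_1,\dots$ be the orthonormal (Laguerre) polynomials of $\chi^2_d$ with positive leading coefficients. For $k\ge1$ put
$$b_k=E[\mathbf 1(W\le q)Q_k(W)],\qquad \sigma_k^2=\frac{(k+1)^{\ell-1}(2k+1)!!}{d(d+2)\cdots(d+2k-2)},$$
$$\beta_k=\frac{\phi(z_\alpha)H_{k-1}(z_\alpha)}{\sqrt{k!}},\qquad \tau_k^2=2\phi(z_\alpha)^2(k+1)^{\ell-1}(2k+1)!!,$$
with $\sigma_k,\tau_k>0$.

**Theorem 2** *Let $\ell\in\{1,2\}$. At the normal model the following hold.*

*(a) For every $p\ge2$ and $L>1$,*
$$\frac1{e_\ell(p,L)}=1+\frac1{G_{d-2}^2}\,\sup_{\lambda>0}\Big\{\sum_{k\ge1}\frac{\lambda b_k^2}{\lambda+\kappa^2\sigma_k^2}-\lambda(L-1)\Big\}.$$
*The value of $e_\ell(p,L)$ is unchanged if only one-step pairs are allowed.*

*(b) Take any regular pair in each dimension $p$. If $v_\ell=o(p^2)$, then $ARE_\ell\to1-\alpha$. If $\ell=2$ and $v_2=o(p)$, then $ARE_2=(1-\alpha)(1-2\kappa)+o(p^{-1/2})$.*

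*(c) If $L_p/p^{k+1}\to c\in(0,\infty)$ for an integer $k\ge1$, then*
$$e_\ell(p,L_p)\to\frac{(1-\alpha)^2}{1-\alpha-\sum_{j=1}^k\beta_j^2+\big(|\beta_k|-\tau_k\sqrt c\,\big)_+^2}.$$

*(d) If $L_p/p^{k+1}\to\infty$ and $L_p/p^{k+2}\to0$ for an integer $k\ge1$, then*
$$e_\ell(p,L_p)\to E_k:=\frac{(1-\alpha)^2}{1-\alpha-\sum_{j=1}^k\beta_j^2}.$$

The $-\beta_j$ are the Hermite coefficients of $\mathbf 1(Z\le z_\alpha)$. Their squares sum to $\alpha(1-\alpha)$, and infinitely many are nonzero. Hence $E_k<1$ for every $k$, while $E_k\to1$. Any limiting efficiency below one can be had with a polynomial univariate variance, but the limit one requires a variance growing faster than every power of $p$. Table 1 lists the first steps.

*Table 1. Best limiting efficiency, for location and for shape, when $v_\ell\le p^x$.*

| | $0<x<2$ | $2<x<3$ | $3<x<4$ | $4<x<5$ | $5<x<6$ |
|---|---|---|---|---|---|
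| $\alpha=0.50$ | 0.500 | 0.733 | 0.733 | 0.795 | 0.795 |
| $\alpha=0.25$ | 0.750 | 0.867 | 0.898 | 0.906 | 0.924 |

For $\alpha=1/2$ the first step leads from $1/2$ to $\pi/(2\pi-2)$. By part (c) it is completed at $v_1\sim p^2/6$ for location and at $v_2\sim p^2/12$ for shape. A staircase with a similar origin, the separation of polynomial degrees in high dimensions, occurs in kernel regression (Ghorbani et al., 2021).

Part (b) proves the limit observed by Debruyne and Hubert. For a fixed regular pair and large $p$ it also confirms their comparison with the MCD, whose shape efficiency is $G_{p+4}=1-\alpha-2\kappa+O(1/p)$.

Their M-scales have $\psi_2$ equal to a positive multiple of a rescaled and centered $\rho$-function, with $\rho$ nondecreasing on $[0,\infty)$. More generally, call a regular pair *monotone* if $\psi_2$ is nondecreasing on $(0,\infty)$. The MAD and the standard deviation also have such influence functions. In this class there is no staircase, even with no bound on $v_2$.

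**Theorem 3** *At the normal model, every monotone pair satisfies*
$$ARE_2\le\frac{G_{p+2}^2}{G_{p+4}},\qquad \gamma_2\ge\frac q{G_{p+2}}. \tag{5}$$
*As $p\to\infty$, the supremum of $ARE_2$ over all monotone pairs equals*
$$1-\alpha-p^{-2/3+o(1)}.$$

For $\alpha=1/2$ the efficiency bound in (5) is $0.707$ at $p=2$ and $0.557$ at $p=10$. For all large $p$, no monotone pair reaches the efficiency of a random subset of the same size. Tuning the scale to the dimension only reduces the shortfall from order $p^{-1/2}$ to $p^{-2/3+o(1)}$.

## 5 Bounds on the gross error sensitivity

We first recall the benchmark of Hampel et al. (1986, Chapter 5). An affine equivariant, asymptotically linear estimator of location or shape has an expansion as in Theorem 1, for some $w$ with $Ew(W)=1$. Its sensitivity is therefore at least
$$\gamma^0=1/E\,W^{-\ell/2}.$$
For shape $\gamma^0=p+2$, the value of the estimator of Tyler (1987).

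For $c>\gamma^0$, let $w^c(y)=\min(a,cy^{-\ell/2})$, with $a$ chosen so that $Ew^c(W)=1$. This function minimizes $(w-a)^2$ pointwise subject to $y^{\ell/2}|w(y)|\le c$. So no such estimator with sensitivity at most $c$ has efficiency above
$$e^H(c)=1/E\,w^c(W)^2.$$

Hard trimming adds a second obstruction, because $y^{\ell/2}w_\ell(y)$ jumps at $q$. Half of this jump equals
$$\gamma^J=\frac{q^{\ell/2}}{2G_{d-2}}.$$
The next theorem shows that there is no third obstruction.

**Theorem 4** *Let $p\ge2$ and $\ell\in\{1,2\}$. At the normal model the following hold.*

*(a) Every regular pair with bounded $\psi_\ell$ has $\gamma_\ell\ge\max(\gamma^0,\gamma^J)$.*

*(b) For every $c>\max(\gamma^0,\gamma^J)$ and $\eta>0$, there is a one-step pair with $\gamma_\ell\le c$ and $ARE_\ell\ge e^H(c)-\eta$.*

Since $w_\ell$ depends on $\psi_\ell$ only, one pair can achieve (b) for location and shape simultaneously. By Proposition 1 its asymptotic breakdown value is $\alpha$.

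Consider shape with $p=2$, where $\gamma^0=4$. For $\alpha=1/2$ the MCD has $\gamma_2=41.6$, the bound (5) for monotone pairs is $9.04$, and the infimum in Theorem 4 is $\gamma^J=4.52$. For $\alpha=1/4$ we have $\gamma^J=3.44<\gamma^0$, so every point of Hampel's curve can be approached. The same holds for any $\alpha<1/2$ once $p$ is large, because $\gamma^J/\gamma^0\to1/(2-2\alpha)$.

## 6 Conclusion

At the normal model, the efficiency $1-\alpha$ of a random subset is the high-dimensional ceiling for the shape of $SD_{so}$ under monotone pairs. It is also the limit, for both location and shape, under all regular pairs with variance $o(p^2)$. Beyond this range the optimal efficiency follows the staircase of Theorem 2. In fixed dimension, hard trimming restricts the closure of Hampel's curve only through the jump of the influence function.

The examples serve to show that the bounds are sharp, and we do not recommend them for practice. The sample size tends to infinity before the dimension does, and very variable univariate estimators may need large samples before Theorem 1 is accurate. Maximum bias and Student distributions have not been treated.

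## 7 Appendix

### Proof of Proposition 1

Halfspaces form a Donsker class and $\phi>0$. Hence $m_0$ and $s_0-1$, computed from $F_n^a$, are $O_P(n^{-1/2})$ uniformly in $a$.

The functions $x\mapsto\psi_\ell((a^tx-\mu)/\sigma)$ with $a\in\mathbb S$, $|\mu|\le1$ and $1/2\le\sigma\le2$ are Lipschitz in $(a,\mu,\sigma)$, with constant $O(1+\|x\|)$. They form a Donsker class (van der Vaart, 1998, Example 19.7). This gives the equicontinuity of $\xi_\ell$ and, uniformly in $a$,
$$\frac1n\sum_i\psi_\ell\Big(\frac{a^tX_i-m_0}{s_0}\Big)=\frac{\xi_\ell(a)}{\sqrt n}+\Psi_\ell(m_0,s_0)+o_P(n^{-1/2}),$$
where $\Psi_\ell(\mu,\sigma)=E\psi_\ell((Z-\mu)/\sigma)$. Integration by parts in (2) gives $E\psi_1'(Z)=E[Z\psi_2'(Z)]=1$. By parity, $\Psi_1=-\mu$ and $\Psi_2=-\log\sigma$ up to $O(\mu^2+(\sigma-1)^2)$. Substituting in (3) cancels $m_0$ and $s_0$ to first order, which proves regularity.

Now replace $j\le\min(n-N,n/2-p-1)$ points. All bounds below are uniform in $a$ and in the replacements. Since $j<n/2$, the median and MAD are bounded. At least $n/2$ projections lie within one MAD of the median, and at least $p+1$ of them come from original points. General position and compactness of $\mathbb S$ then bound the MAD away from zero.

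As $\psi_1$ and $\psi_2$ are bounded, so are $m$, $s$ and $1/s$. Thus $\|x\|/C-C\le r(x)\le C(1+\|x\|)$ for some $C$. At least $N$ original points remain, so the retained points have bounded outlyingness and hence bounded norm. At least $N-j\ge p+1$ of them are original, which bounds the smallest eigenvalue of $V_n$ away from zero. ∎

### Proof of Theorem 1

Write $\epsilon=n^{-1/2}$ and $\varrho=\sqrt q$. The processes $\xi_\ell$ are asymptotically tight with continuous limits, so $\sup_a|\xi_\ell(a)|=O_P(1)$.

*The retained region.* Uniformly in $x$,
$$r(x)=\|x\|(1+O_P(\epsilon))+O_P(\epsilon). \tag{6}$$
By equivariance under $a\mapsto-a$, the absolute value in $r$ can be dropped. Uniformly in $u\in\mathbb S$ and $t\in[\varrho/2,2\varrho]$,
$$r(tu)=\sup_{a\in\mathbb S}\big\{t\,a^tu-\epsilon\big(\xi_1(a)+t\,a^tu\,\xi_2(a)\big)\big\}+o_P(\epsilon).$$
Since $a^tu=1-\|a-u\|^2/2$, every $a$ that does at least as well as $u$ in this supremum has $\|a-u\|^2=O_P(\epsilon)$. Equicontinuity gives
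$$r(tu)=t-\epsilon\big(\xi_1(u)+t\xi_2(u)\big)+o_P(\epsilon). \tag{7}$$

The $N$th smallest $\|X_i\|$ is $\varrho+O_P(\epsilon)$. By (6), the $N$th smallest outlyingness is $\varrho+\epsilon\hat c$ with $\hat c=O_P(1)$. Put $\delta_n=\hat c+\xi_1+\varrho\xi_2$, and for a function $\delta$ on $\mathbb S$ let
$$K(\delta)=\{tu:\ u\in\mathbb S,\ 0\le t\le\varrho+\epsilon\delta(u)\}.$$
Fix $\eta>0$. By (6) and (7), with probability tending to one, all observations in $K(\delta_n-\eta)$ are retained and none outside $K(\delta_n+\eta)$ is.

*Sums over the region.* Let $g\ge0$ be continuous. The density of $\|X_i\|$ at $\varrho$ is $2\varrho f_p(q)$. For a fixed continuous $\delta$,
$$\frac1n\sum_ig(X_i)\big\{\mathbf 1(X_i\in K(\delta))-\mathbf 1(\|X_i\|\le\varrho)\big\}=2\epsilon\varrho f_p(q)\,E[g(\varrho U)\delta(U)]+o_P(\epsilon). \tag{8}$$
Indeed, the mean of the left side has this expansion by polar coordinates, and its variance is $O(\epsilon/n)=o(\epsilon^2)$.

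By tightness there is a finite set of continuous functions such that, for large $n$ and with probability at least $1-\eta$, $\delta_n$ is uniformly within $\eta$ of one of them, say $\delta$. The sum of $g$ over the retained points then lies between the sums over $K(\delta-2\eta)$ and $K(\delta+2\eta)$. Apply (8) to these finitely many sets and let $\eta\downarrow0$. This gives
$$\frac1n\sum_{\text{retained}}g(X_i)=\frac1n\sum_ig(X_i)\mathbf 1(\|X_i\|^2\le q)+2\epsilon\varrho f_p(q)\,E_U[g(\varrho U)\delta_n(U)]+o_P(\epsilon). \tag{9}$$
By linearity, (9) holds for every continuous $g$.

*Location and shape.* Let $Y(x)$ be an entry of $x$ if $\ell=1$, or of $xx^t-\|x\|^2I/p$ if $\ell=2$. It is a homogeneous harmonic polynomial of degree $\ell$, and the Funk-Hecke formula reads
$$\omega_\ell\,E[Y(U)f(U^tx)]=Y(x)\,(Af)(\|x\|^2). \tag{10}$$
Take $g=Y$ in (9). Since $EY(U)=0$, $\xi_1$ is odd and $\xi_2$ is even, only the term $\varrho^{\ell-1}\xi_\ell$ of $\delta_n$ contributes. Moreover $2q^\ell f_p(q)=\omega_\ell\kappa$. Hence
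$$\frac1n\sum_{\text{retained}}Y(X_i)=\frac1n\sum_iY(X_i)\big\{\mathbf 1(\|X_i\|^2\le q)+\kappa(A\psi_\ell)(\|X_i\|^2)\big\}+o_P(\epsilon).$$
The summands are centered, and they are square integrable by (10) and Jensen's inequality. So the right side is $O_P(\epsilon)$, and in particular $T_nT_n^t=O_P(1/n)$. It remains to divide by $N/n\to G_p$ for location, and by $(np)^{-1}\sum_{\text{retained}}\|X_i\|^2\to G_{p+2}$ for shape. ∎

### Two lemmas on the operator $A$

We use the moments
$$M(\zeta)=E|U_1|^\zeta=\frac{\Gamma(p/2)\,\Gamma((\zeta+1)/2)}{\Gamma(1/2)\,\Gamma((\zeta+p)/2)},\qquad E\big[P_2(U_1)|U_1|^\zeta\big]=\frac{\zeta\,M(\zeta)}{\zeta+p}, \tag{11}$$
valid for $\operatorname{Re}\zeta>-1$. The functions
$$\tilde H_k=H_{\ell+2k}\big/\sqrt{\ell!\,(\ell+2k)!},\qquad k\ge0,$$
form an orthonormal basis, for the inner product $\ell!\,E[f(Z)g(Z)]$, of the centered functions with the parity of $\ell$.

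The first lemma is a form of the Hermite-Laguerre decomposition of the Radon transform (Davison, 1981; see also Donoho and Johnstone, 1989). We prove it to fix the constants.

**Lemma 1** *If $f=\sum_ka_k\tilde H_k$ in $L^2(\Phi)$, then $Af=\sum_k\sigma_ka_kQ_k$ in $L^2(\chi^2_d)$, where $\sigma_0=1\ge\sigma_1\ge\sigma_2\ge\cdots$. In particular $E(Af)(W)=a_0=E[H_\ell(Z)f(Z)]$.*

*Proof.* Take $Y(x)=x_1$ for $\ell=1$ and $Y(x)=x_1x_2$ for $\ell=2$. For $X\sim\mathcal N_p(0,I)$, polar coordinates give $E[Y(X)^2g(\|X\|^2)]=Eg(W)$. With (10) and Jensen's inequality, this shows that $A$ is bounded from $L^2(\Phi)$ to $L^2(\chi^2_d)$. It thus suffices to compute $AH_j$ for $j=\ell+2k$.

By (11), $AH_j$ is a polynomial of degree $k$ with leading coefficient
$$\omega_\ell\,E[P_\ell(U_1)U_1^j]=\frac{j!}{2^kk!\,D_k},\qquad D_k=d(d+2)\cdots(d+2k-2).$$
For each $u\in\mathbb S$, $H_j(u^tX)$ is orthogonal to all polynomials in $X$ of degree less than $j$. Testing (10) against $Y(X)\|X\|^{2i}$ gives $E[(AH_j)(W)W^i]=0$ for $i<k$. So $AH_j$ is a positive multiple of $Q_k$.

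The monic orthogonal polynomial of degree $k$ for $\chi^2_d$ has squared norm $2^kk!D_k$. Therefore
$$E(A\tilde H_k)(W)^2=\frac{j!}{\ell!\,2^kk!\,D_k}=\sigma_k^2.$$
Finally,
$$\frac{\sigma_{k+1}^2}{\sigma_k^2}=\Big(\frac{k+2}{k+1}\Big)^{\ell-1}\frac{2k+3}{2k+d}\le1,$$
because $d\ge2+2\ell$. ∎

The second lemma uses the duality argument familiar from Wiener's Tauberian theorem. Write $(Bf)(t)=t^\ell(Af)(t^2)$ for $t>0$.

**Lemma 2** *If $f$ is bounded, then $Bf$ is continuous. Every continuous function on $(0,\infty)$ that tends to zero at $0$ and at $\infty$ is a uniform limit of functions $Bf$, with $f$ smooth, compactly supported and of the parity of $\ell$.*

*Proof.* By parity, $(Bf)(t)=\omega_\ell E[P_\ell(|U_1|)f(t|U_1|)]$. As $\log|U_1|$ has a density,
$$(Bf)(e^x)=\int f(e^{x+u})\,k(u)\,du$$
for some $k\in L^1(\mathbb R)$. This gives continuity for bounded $f$. It also shows that $(Bf)(e^x)$ lies in $C_0(\mathbb R)$ when $f$ is the odd or even extension of a function in $C_c^\infty(0,\infty)$.

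By (11), the Fourier transform $\int e^{i\theta u}k(u)\,du$ equals $\omega_1M(1+i\theta)$ for $\ell=1$, and $\omega_2\,i\theta M(i\theta)/(p+i\theta)$ for $\ell=2$. It is nonzero for $\theta\ne0$.

Suppose a finite signed measure $\nu$ annihilates all these functions $(Bf)(e^x)$. Then $k*\nu=0$. So the Fourier transform of $\nu$ vanishes off the origin, and by continuity everywhere. Thus $\nu=0$, and the Hahn-Banach theorem gives density in $C_0(\mathbb R)$. ∎

### Proof of Theorem 2

(a) Expand $\psi_\ell=\sum_ka_k\tilde H_k$, where $a_0=1$ by (2). Lemma 1 and (4) give $Ew_\ell(W)=1$ and
$$G_{d-2}^2\Big(\frac1{ARE_\ell}-1\Big)=D(a):=\sum_{k\ge1}(b_k+\kappa\sigma_ka_k)^2,\qquad v_\ell=1+\sum_{k\ge1}a_k^2. \tag{12}$$

The functions allowed in (3) are $L^2(\Phi)$-dense among those of the right parity that satisfy (2). To see this, approximate by a smooth compactly supported function, center it, and divide by its coefficient $a_0$. Since $D$ is continuous, Proposition 1 shows that its infimum over one-step pairs with $v_\ell\le L$ equals its infimum over the whole ball $\sum_{k\ge1}a_k^2\le L-1$. The same then holds for regular pairs.

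This is a convex problem with a strictly feasible point, so Lagrange duality applies. The formula follows from $\min_a\{(b+ta)^2+\lambda a^2\}=\lambda b^2/(\lambda+t^2)$.

(b) Parseval's identity gives $\sum_{k\ge1}b_k^2=G_d(1-G_d)$. By (1), for fixed $k$,
$$\kappa^2\sigma_k^2\sim\tau_k^2\,p^{-(k+1)}. \tag{13}$$
The triangle inequality and the monotonicity of $\sigma_k$ yield
$$\Big|\sqrt{D(a)}-\sqrt{G_d(1-G_d)}\Big|\le\kappa\sigma_1\sqrt{v_\ell}=O(\sqrt{v_\ell}/p).$$
If $v_\ell=o(p^2)$, then $D(a)\to\alpha(1-\alpha)$, and $ARE_\ell\to1-\alpha$ by (12).

For $\ell=2$ put $\kappa'=G_p-G_{p+2}$. Then $\kappa=\kappa'q/(p+2)$, so
$$\kappa'=\kappa+O(1/p). \tag{14}$$
Hence $G_{p+2}=1-\alpha-\kappa+O(1/p)$ and $G_{p+4}=1-\alpha-2\kappa+O(1/p)$. If $v_2=o(p)$, then
$$\frac1{ARE_2}=1+\frac{G_{p+4}(1-G_{p+4})}{G_{p+2}^2}+o(p^{-1/2})=\frac{1+2\kappa}{1-\alpha}+o(p^{-1/2}).$$

(c) The variable $(W-d)/\sqrt{2d}$ converges to $Z$ in law and in all moments. The coefficients of an orthonormal polynomial depend continuously on finitely many moments. So $Q_j(d+\sqrt{2d}\,x)\to H_j(x)/\sqrt{j!}$ coefficientwise, and
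$$b_j\to E[\mathbf 1(Z\le z_\alpha)H_j(Z)]/\sqrt{j!}=-\beta_j.$$
Also $\sum_{j\ge1}b_j^2\to\alpha(1-\alpha)=\sum_{j\ge1}\beta_j^2$, and hence $\sum_{j>k}b_j^2\to\sum_{j>k}\beta_j^2$.

For any $a$ in the ball, dropping the terms $j<k$ gives
$$D(a)\ge\big(|b_k|-\kappa\sigma_k\sqrt{L_p}\big)_+^2+\Big(\Big(\sum_{j>k}b_j^2\Big)^{1/2}-\kappa\sigma_{k+1}\sqrt{L_p}\Big)_+^2.$$
By (13), the right side tends to
$$D_\infty=(|\beta_k|-\tau_k\sqrt c\,)_+^2+\sum_{j>k}\beta_j^2.$$

Conversely, take $a_j=-b_j/(\kappa\sigma_j)$ for $1\le j<k$ and $a_j=0$ for $j>k$. By (13) this uses $O(p^k)=o(L_p)$ of the allowed variance. Choose $a_k$ to minimize $|b_k+\kappa\sigma_ka_k|$ within what remains. Then $D(a)\to D_\infty$. So $1/e_\ell(p,L_p)\to1+D_\infty/(1-\alpha)^2$, which is the stated limit.

(d) The function $e_\ell(p,L)$ is nondecreasing in $L$. Part (c) for $k$ with $c\to\infty$ gives the lower bound. Part (c) for $k+1$ with $c\to0$ gives the upper bound. ∎

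### Proof of Theorem 3

Here $\ell=2$ and $d=p+4$. Put $h=A\psi_2$.

*A convolution formula.* Let $\chi_t(x)=\mathbf 1(|x|>t)$ for $t>0$. The density of $U_1$ is proportional to $(1-u^2)^{(p-3)/2}$, and
$$\frac{d}{du}\big\{u(1-u^2)^{(p-1)/2}\big\}=(1-pu^2)(1-u^2)^{(p-3)/2}.$$
So $(A\chi_t)(y)$ is a positive multiple of $y^{-(p+2)/2}(y-t^2)_+^{(p-1)/2}$. By Lemma 1 its mean under $\chi^2_d$ is $E[H_2(Z)\chi_t(Z)]=2t\phi(t)$. Therefore
$$(A\chi_t)(y)\,f_{p+4}(y)=2t\phi(t)\,f_{p+1}(y-t^2).$$

For a monotone pair, take the version of $\psi_2$ that is left continuous on $(0,\infty)$. For $x\ne0$,
$$\psi_2(x)-\psi_2(1)=\int_{(0,\infty)}\{\chi_t(x)-\chi_t(1)\}\,d\psi_2(t),$$
and for each $x$ the integrand has constant sign. Fubini's theorem gives
$$h(y)f_{p+4}(y)=\int_{(0,\infty)}f_{p+1}(y-t^2)\,2t\phi(t)\,d\psi_2(t).$$
Since $Eh(W)=1$, the mixing measure is a probability. Thus $hf_{p+4}$ is the density of $J+C$, where $C\sim\chi^2_{p+1}$ and $J\ge0$ is independent of $C$. In particular $h\ge0$, and by (4),
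$$ARE_2=\frac{G_{p+2}^2}{G_{p+4}+\Delta},\qquad \Delta=2\kappa\,P(J+C\le q)+\kappa^2Eh(W)^2.$$
Both bounds in (5) follow, the second by evaluating (4) at $y=q$.

By (14), $G_{p+2}^2-G_pG_{p+4}=G_p(\kappa-\kappa')+\kappa'^2=O(1/p)$. Hence
$$1-\alpha-ARE_2=\frac{(1-\alpha)\Delta+O(1/p)}{G_{p+4}+\Delta},$$
where the $O(1/p)$ term does not depend on the pair. It remains to show that $\inf\Delta=p^{-2/3+o(1)}$. Put
$$\lambda=\sqrt{(\log p)/3},\qquad y_0=\lambda\sqrt{2p},\qquad \theta=\lambda/\sqrt{2p}.$$
The Berry-Esseen theorem and (1) give
$$P(C\le q-y_0)=\Phi(-\lambda+O(1))+O(p^{-1/2})=p^{-1/6+o(1)}. \tag{15}$$

*Lower bound.* If $P(J\le y_0)\ge1/2$, then $\Delta\ge\kappa P(C\le q-y_0)=p^{-2/3+o(1)}$. Otherwise the Cauchy-Schwarz inequality gives, for large $p$,
$$Eh(W)^2\ge\frac{\big(Ee^{\theta(J+C)}\big)^2}{Ee^{2\theta W}}\ge\frac14\,e^{2\theta y_0}\,\frac{(1-4\theta)^{(p+4)/2}}{(1-2\theta)^{p+1}}=\frac14\,e^{\lambda^2+o(1)}.$$
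Here we used $\theta y_0=\lambda^2$, $2p\theta^2=\lambda^2$ and $p\theta^3\to0$. Since $e^{\lambda^2}=p^{1/3}$, again $\Delta\ge p^{-2/3+o(1)}$.

*Upper bound.* First let $\psi_2$ be $\chi_t$ with $t^2=y_0$, centered and normalized, so that $J=y_0$. By (15) the first term of $\Delta$ is $p^{-2/3+o(1)}$. For the second term, with $p\ge3$,
$$Eh(W)^2=\int_0^\infty\frac{f_{p+1}(x)^2}{f_{p+4}(x+y_0)}\,dx=C_p\int_0^\infty e^{\Lambda(x)}f_{p-2}(x)\,dx,$$
where
$$C_p=\frac{\Gamma(\frac{p+4}2)\Gamma(\frac{p-2}2)}{\Gamma(\frac{p+1}2)^2}\to1,\qquad \Lambda(x)=\frac{y_0}2-\frac{p+2}2\log\Big(1+\frac{y_0}x\Big).$$
The function $\Lambda$ is concave, so it lies below its tangent at $p+2$. At that point,
$$\Lambda(p+2)\le\frac{y_0^2}{4(p+2)}\le\frac{\lambda^2}2,\qquad \theta':=\Lambda'(p+2)=\frac{y_0}{2(p+2+y_0)}\sim\theta.$$
It follows that
$$Eh(W)^2\le C_p\,e^{\lambda^2/2-\theta'(p+2)}(1-2\theta')^{-(p-2)/2}=e^{\lambda^2(1+o(1))}=p^{1/3+o(1)}.$$
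Hence $\Delta\le p^{-2/3+o(1)}$.

For each $p$, the step $\chi_t$ is an $L^2(\Phi)$ limit of smooth even functions that are nondecreasing on $(0,\infty)$ and have compactly supported derivatives. After centering and normalizing, these define monotone one-step pairs. By Lemma 1 their values of $\Delta$ converge to that of the step. ∎

### Proof of Theorem 4

(a) From $1=Ew_\ell(W)\le\gamma_\ell EW^{-\ell/2}$ we get $\gamma_\ell\ge\gamma^0$. By Lemma 2, $A\psi_\ell$ is continuous. So the one-sided limits of $y^{\ell/2}w_\ell(y)$ at $q$ differ by $2\gamma^J$, and one of them has absolute value at least $\gamma^J$.

(b) The minimal variance $1/e^H(c)$ is convex in $c$, and hence continuous on $(\gamma^0,\infty)$. Choose $c'$ with $\max(\gamma^0,\gamma^J)<c'<c$ and $e^H(c')>e^H(c)-\eta$. Put $g(t)=t^\ell w^{c'}(t^2)$, so that $0\le g\le c'$.

By modifying $g$ near $0$, $\sqrt q$ and $\infty$, we obtain functions $g_i$ with the following properties. They have compact support in $(0,\infty)$, satisfy $|g_i|\le c'$, and converge to $g$ at every $t\ne\sqrt q$. They are continuous except at $\sqrt q$, where
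$$g_i(\sqrt q-)=g_i(\sqrt q)=\gamma^J,\qquad g_i(\sqrt q+)=-\gamma^J.$$
In the function
$$\kappa^{-1}\big\{G_{d-2}\,g_i(t)-t^\ell\mathbf 1(t^2\le q)\big\}$$
the two jumps cancel. It is therefore continuous, and it tends to zero at $0$ and $\infty$. By Lemma 2 it is uniformly within $1/i$ of $B\varphi_i$, for some smooth compactly supported $\varphi_i$ with the parity of $\ell$. Put
$$\tilde w_i(y)=\frac{\mathbf 1(y\le q)+\kappa(A\varphi_i)(y)}{G_{d-2}}.$$
Then $\sup_t|t^\ell\tilde w_i(t^2)-g_i(t)|\to0$. Since $d>2\ell$ we have $EW^{-\ell}<\infty$, and dominated convergence gives $\tilde w_i\to w^{c'}$ in $L^2(\chi^2_d)$. Taking means and using Lemma 1,
$$\mu_i:=E[H_\ell(Z)\varphi_i(Z)]=E(A\varphi_i)(W)\to\frac{G_{d-2}-G_d}{\kappa}=1.$$

For large $i$, the function $\psi_\ell=(\varphi_i-E\varphi_i(Z))/\mu_i$ is allowed in (3). The functions $B\varphi_i$ are uniformly bounded, so dividing by $\mu_i$ changes $t^\ell\tilde w_i(t^2)$ by $o(1)$ uniformly in $t$. The corresponding one-step pairs thus satisfy $\limsup_i\gamma_\ell\le c'<c$ and $ARE_\ell\to e^H(c')$. Any sufficiently large $i$ gives the required pair. ∎

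## References

- Croux, C. and Haesbroeck, G., 1999. Influence function and efficiency of the Minimum Covariance Determinant scatter matrix estimator. *J. Mult. An.*, 71, 161–190.
- Cuesta-Albertos, J.A., Matrán, C. and Mayo-Iscar, A., 2008. Trimming and likelihood: robust location and dispersion estimation in the elliptical model. *Ann. Stat.*, 36, 2284–2318.
- Davison, M.E., 1981. A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space. *Numer. Funct. Anal. Optim.*, 3, 321–340.
- Debruyne, M. and Hubert, M., 2009. The influence function of the Stahel-Donoho covariance estimator of smallest outlyingness. *Stat. Prob. Letters*, 79, 275–282.
- Donoho, D.L., 1982. Breakdown properties of multivariate location estimators. Qualifying paper, Harvard University.
- Donoho, D.L. and Johnstone, I.M., 1989. Projection-based approximation and a duality with kernel methods. *Ann. Stat.*, 17, 58–106.
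- Gervini, D., 2002. The influence function of the Stahel-Donoho estimator of multivariate location and scatter. *Stat. Prob. Letters*, 60, 425–435.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A., 2021. Linearized two-layers neural networks in high dimension. *Ann. Stat.*, 49, 1029–1054.
- Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A., 1986. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.
- Hössjer, O., 1992. On the optimality of S-estimators. *Stat. Prob. Letters*, 14, 413–419.
- Hubert, M., Rousseeuw, P.J. and Vanden Branden, K., 2005. ROBPCA: a new approach to robust principal component analysis. *Technometrics*, 47, 64–79.
- Lopuhaä, H.P., 1999. Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Stat.*, 27, 1638–1665.
- Rousseeuw, P.J., 1984. Least median of squares regression. *J. Am. Stat. Assoc.*, 79, 871–880.
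- Rousseeuw, P.J. and Croux, C., 1994. The bias of $k$-step M-estimators. *Stat. Prob. Letters*, 20, 411–420.
- Stahel, W.A., 1981. *Robuste Schätzungen: infinitesimale Optimalität und Schätzungen von Kovarianzmatrizen*. PhD thesis, ETH Zürich.
- Tyler, D.E., 1987. A distribution-free M-estimator of multivariate scatter. *Ann. Stat.*, 15, 234–251.
- van der Vaart, A.W., 1998. *Asymptotic Statistics*. Cambridge University Press.
- Zhang, M., Song, Y. and Dai, W., 2023. Fast robust location and scatter estimation: a depth-based method. arXiv:2305.07813.
- Zuo, Y., 2006. Multidimensional trimming based on projection depth. *Ann. Stat.*, 34, 2211–2251.
- Zuo, Y. and Cui, H., 2005. Depth weighted scatter estimators. *Ann. Stat.*, 33, 381–413.
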